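# Worst-Case Unpopularity in the Roommate Diversity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a roommate diversity game, $n=ks$ red and blue agents are divided into $k$ rooms of size $s$, and each agent cares only about the number of red agents in its room. An outcome is popular if no other outcome beats it in a vote. Ge and Itoh proved that a popular outcome always exists for $s=2$ and need not exist for $s=3$.

We determine how badly the best outcome can lose when the rooms are large and $k$ is much larger than $s^2$. Let $\rho\in(0,\frac12]$ be the share of the smaller colour class, and let $\kappa(\rho)=2/\rho+\rho/2$.

- For every $s\ge2$ there are two strict preference orders, one per colour, under which every outcome has a challenger that all but at most $\kappa(\rho)k+s(s+1)$ agents strictly prefer.
- The constant $\kappa(\rho)$ is optimal. For arbitrary preferences and $\rho$ bounded away from zero, we find in polynomial time an outcome that loses no vote by more than $n-2\kappa(\rho)k+O(k/s+s^2)$.
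- Over all games with room size $s$ and $k\to\infty$, the worst unavoidable margin of defeat is a fraction $1-\frac{17}{2s}+O(s^{-2})$ of the population. This fraction is positive for every $s\ge3$. For single-peaked preferences it is $1-\Theta(s^{-1/2})$.

## 1 Introduction

The roommate diversity problem of Boehmer and Elkind [2] models the division of a population with two types of members into groups of equal size. A typical example is a cohort of local and international students who must form project teams and who care about the composition of their team.

Popularity, which goes back to Gärdenfors [6], asks for an outcome that loses no pairwise vote. Ge and Itoh [7] studied it in this model. They showed that rooms of size two always admit a popular outcome, gave a nine-agent game with rooms of size three that admits none, and proved that deciding existence is co-NP-hard. They also showed that a popular lottery over outcomes always exists. For the complexity of popularity in other hedonic games, see [3, 4, 8].

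When no outcome is popular, it is natural to choose one whose worst defeat is smallest. This is the min-max principle of voting theory [10], which McCutchen [11] brought to matchings through the unpopularity margin and the unpopularity factor. For the classical roommates problem with strict preferences, Huang and Kavitha [9] proved that a logarithmic factor can always be achieved. Ruangwises and Itoh [12] showed how to compute the factor of a given matching. For diversity games, the examples in [7] show that the least margin can be positive, and we know of no earlier work on how large it can be.

### 1.1 Our results

We ask how much of the existence theorem for $s=2$ survives, in approximate form, for larger rooms. With two rooms, a Condorcet cycle easily produces large defeats (Observation 1). The substantial case is that of many rooms. There the agents can be sorted by preference and divisibility hardly matters, so one might expect nearly popular outcomes to exist. Our results are as follows.

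- For every $s\ge3$ and every $k$ divisible by three, there is a game with trichotomous preferences in which every outcome loses by at least $k/39$ (Theorem 4).
- In the *staircase games*, all agents of one colour have the same strict preferences. Every outcome has a challenger that all but at most $\kappa(\rho)k+s(s+1)$ agents strictly prefer (Theorem 7). For equal colour classes, $s=100$ and large $k$, this is more than 95% of the agents.
- For $\rho$ bounded away from zero, no game has a least margin larger than that of the staircase games by more than $O(k/s+s^2)$ (Theorem 15). Together with a bound for small minorities, this gives the constant $17/2$ (Corollary 16).
- Single-peaked preferences cannot produce such extreme defeats in large populations with large rooms (Theorem 17).

The upper bound rests on a structural fact. Unless a good outcome can be built directly, no room composition is attractive to many agents of both colours, while each colour finds some composition attractive in every short interval away from the two ends. The colours must therefore interleave, and the staircase games interleave them as tightly as possible.

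## 2 Preliminaries

### 2.1 Roommate Diversity Problem

We use the model of [2, 7] and write $[a,b]$ for an interval of integers. A *roommate diversity game* $G$ consists of red agents $R$, blue agents $B$, a room size $s$, and a weak order $\succsim_a$ on $[0,s]$ for each agent $a$. The number of agents is $n=ks$, and the *minority share* is $\rho=\min\{|R|,|B|\}/n$.

An *outcome* partitions the agents into $k$ rooms of size $s$. The *level* of a room, and of each of its members, is the number of red agents in it. Agents compare outcomes by their levels. *Exchanging the colours* replaces each level $j$ by $s-j$.

Preferences are *trichotomous* if each order has at most three indifference classes. They are *single-peaked* if each agent has a peak in $[0,s]$ and, on either side of the peak, weakly prefers levels closer to it.

### 2.2 Unpopularity Margin

Let $\pi$ be an outcome and let $\sigma$ be a second outcome, the *challenger*. An agent is a *winner* if it strictly prefers $\sigma$, a *loser* if it strictly prefers $\pi$, and *tied* otherwise. Let $W,L,I$ be the numbers of these agents. We define the popularity margin $\phi$ and the *opposition* by
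$$\phi(\sigma,\pi)=W-L,\qquad \operatorname{opp}(\sigma,\pi)=L+\tfrac12I .$$
Then $\phi=n-2\operatorname{opp}$. The number $L+I$ of *non-winners* lies between $\operatorname{opp}$ and $2\operatorname{opp}$.

The *unpopularity margin* of $\pi$ is $\mu(\pi)=\max_\sigma\phi(\sigma,\pi)$, and $\pi$ is *popular* if $\mu(\pi)=0$. We put
$$\mu(G)=\min_\pi\mu(\pi),\qquad \alpha(s)=\limsup_{k\to\infty}\ \max_G\frac{\mu(G)}{ks},$$
where $G$ ranges over the games with $k$ rooms of size $s$. By [7], $\alpha(2)=0$. The function $\kappa(x)=2/x+x/2$ is decreasing on $(0,1]$, and $\kappa(\frac12)=\frac{17}4$.

The following example shows that the constant $17/2$ does not hold for few rooms.

**Observation 1.** *For even $s$ there is a game with $k=2$ and $\mu(G)\ge n-4k$.*

*Proof.* Let $|R|=|B|=s$. The two rooms have levels $j$ and $s-j$ for some $j\in[0,s/2]$. Split the agents into $s/2+1$ classes of size at most four, indexed by $[0,s/2]$. Agents care only about $j$, and class $t$ ranks its values as $t\prec t+1\prec\dots\prec t-1$, modulo $s/2+1$. When $j$ is replaced by $j+1$, everybody outside class $j+1$ wins. ∎

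### 2.3 Seating Agents

A room of level $j<s$ has $c(j)=j/(s-j)$ red agents per blue agent. Hence every outcome satisfies
$$\sum_{b\in B}c(\text{level of }b)\le|R|. \tag{1}$$
Note that $c(j+1)-c(j)\ge1/s$.

Suppose that some blue agents have been given target levels below $s$. To *seat* them, we form for each $j$ as many groups of $s-j$ agents with target $j$ as possible, and we add $j$ unused red agents to each group. Fewer than $s^2$ of the blue agents are left over. The number of red agents used is at most the sum of $c$ over the targets. Red agents are seated symmetrically. Whenever we specify only some rooms of an outcome, the remaining agents are partitioned arbitrarily.

For $b\in B$ and $t<s$, let $f_t(b)$ be the lowest among the levels that $b$ likes best in $[0,t]$. If $b$ has level $f_t(b)$, then it can win only at a level above $t$.

**Lemma 2.** *Let $s\ge5$, $|R|\le|B|$ and $\lambda=|R|/k$. In polynomial time we can find an outcome against which every challenger has at least $n/(\lambda+11)-s^2$ non-winners.*

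*Proof.* If $\lambda<\frac14$, then in every outcome at most $n/4$ agents have a positive level. At least $n/2$ agents are therefore tied between any two outcomes.

Otherwise let $t=\lceil\lambda\rceil$. As $c(t)\ge|R|/|B|$, we can choose $\lfloor|R|/c(t)\rfloor$ blue agents and seat them with targets $f_t$. By (1), at most $|R|/c(t+1)$ of the seated agents win. The number of non-winners is thus at least
$$\frac{|R|s}{t(t+1)}-s^2\ \ge\ \frac{n}{\lambda+3+2/\lambda}-s^2\ \ge\ \frac n{\lambda+11}-s^2 . \qquad ∎$$

## 3 Room Size at Least Three

This section shows that two is the largest room size for which nearly popular outcomes always exist. The construction uses the rotation of three agents with equal preferences, which is familiar from house allocation [1] and also underlies the example in [7].

### 3.1 Roommate Diversity Game

Let $s\ge3$ and $k=3m$. Each agent places all levels not listed in Table 1 in a single bottom class.

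| Agents | Number | Preferences |
|---|---|---|
| red anchors | $m$ | $1\succ$ rest |
| red anchors | $2m$ | $2\succ$ rest |
| blue anchors | $2m$ | $0\succ$ rest |
| blue anchors | $m$ | $1\succ$ rest |
| blue travellers | $3(s-2)m$ | $2\succ1\succ$ rest |

*Table 1: Agents and preference profile.*

### 3.2 Predefined Outcomes

Open $m$ rooms of each of the levels $0,1,2$, and give every anchor its favourite level. This leaves $(s-2)m$ blue places at each level. We split the travellers into three equal groups and assign the groups to the levels in the three cyclic ways. The resulting outcomes are $\sigma_0,\sigma_1,\sigma_2$.

### 3.3 Lower Bound

**Lemma 3.** *If exactly $e$ anchors are not at their favourite level in $\pi$, then*
$$\mu(\pi)\ge\max\{e/3,\ (s-2)m-(s+1)e\}.$$

*Proof.* Since $|R|=k$, the sum of $1-(\text{level in }\pi)$ over all agents is zero. The anchors would contribute zero if they were all at their favourite levels. No anchor can be more than one below its favourite level. Hence the anchors contribute at most $e$, and the travellers at least $-e$.

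A traveller at level $j$ contributes at least $\frac23(1-j)$ to the average of $\phi(\sigma_i,\pi)$ over $i$. The anchors contribute $e$ in total. So this average is at least $e-\frac23e=e/3$.

For the second bound, note that $\pi$ has at least $m-e$ rooms of level $1$ and at least $m-e$ of level $2$. The number of rooms containing red agents is $\sum_{r\in R}1/(\text{level of }r)\le2m+e$, so there are also at least $m-e$ rooms of level $0$. For $j\in[0,2]$, at most $(2-j)m+e$ blue anchors have level $j$. The number of travellers at level $j$ is therefore at least
$$(s-j)(m-e)-(2-j)m-e\ \ge\ (s-2)m-(s+1)e .$$
Form disjoint triples of travellers, one from each of these levels, and rotate each triple along $0\to1\to2\to0$. Each triple gives two winners and one loser. ∎

**Theorem 4.** *For every $s\ge3$ and every $k$ divisible by three, some game with trichotomous preferences has $\mu(G)\ge k/39$. In particular, $\alpha(s)>0$.*

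*Proof.* For every $e$, the maximum in Lemma 3 is at least $(s-2)m/(3s+4)\ge m/13$. ∎

## 4 Staircase Games

We now construct games in which almost everybody can always be made better off. The levels are arranged in a cycle. When a room advances along the cycle, at most two members have to leave, and all who stay win.

### 4.1 Roommate Diversity Game

Let $s\ge2$. Partition $[0,s]$ into *ascending* levels $A$ and *descending* levels $D$, so that $0\in A$, $s\in D$, and the levels $1,\dots,s-1$ alternate between the two sets. A *staircase game* has nonempty sets $R$ and $B$ and the preferences in Table 2.

| Agents | Between the sets | Within $A$ | Within $D$ |
|---|---|---|---|
| red | all of $D$ above all of $A$ | higher is better | lower is better |
| blue | all of $A$ above all of $D$ | higher is better | lower is better |

*Table 2: Preference profile of a staircase game.*

For example, let $s=6$ and $A=\{0,1,3,5\}$. On their feasible levels, red agents have $1\prec3\prec5\prec6\prec4\prec2$ and blue agents have $4\prec2\prec0\prec1\prec3\prec5$. Exchanging the colours turns a staircase game into a staircase game.

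For $j\in A$, let $\nu(j)$ be the next larger element of $A\cup\{s\}$. For $j\in D$, let $\nu(j)$ be the next smaller element of $D\cup\{0\}$. Then $1\le|\nu(j)-j|\le2$.

An agent whose colour occurs at both levels $j$ and $\nu(j)$ strictly prefers $\nu(j)$. This is clear when the two levels lie in the same set. Otherwise, either $\nu(j)=s$ and the agent is red, or $\nu(j)=0$ and the agent is blue.

### 4.2 Challengers

Fix an outcome $\pi$ with $m_j$ rooms of level $j$. Exchanging the colours negates $\sum_jm_j(\nu(j)-j)$, so we may assume that $\sum_jm_j\nu(j)\ge|R|$. Put $r=|R|/n\ge\rho$.

We plan to replace the rooms of level $j$ by $\theta_jm_j$ rooms of level $\nu(j)$, where $0\le\theta_j\le1$. Per old room, the number of members who find no place in these rooms is $\psi_j(\theta_j)$, where
$$\psi_j(\theta)=s-\min\{j,\theta\nu(j)\}-\min\{s-j,\theta(s-\nu(j))\}.$$
This function is convex, piecewise linear and non-increasing. Define
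$$V=\min\Big\{\sum_jm_j\psi_j(\theta_j)\ :\ \sum_jm_j\theta_j\nu(j)\le|R|,\ \ 0\le\theta_j\le1\Big\}.$$

**Lemma 5.** *Some challenger to $\pi$ has at most $V+s(s+1)$ non-winners.*

*Proof.* Take a minimiser and increase the $\theta_j$ until $\sum_jm_j\theta_j\nu(j)=|R|$. This does not increase the objective. The plan now has exactly $|R|$ red places and at most $n$ places in total, so it has at most $|B|$ blue places.

For each $j$, open $\lfloor\theta_jm_j\rfloor$ rooms of level $\nu(j)$ and put into them as many agents from level $j$ as the colours allow. All these agents win. Fill the remaining places with unused agents of the appropriate colour. Rounding down costs at most $s$ winners for each of the $s+1$ levels. ∎

### 4.3 Lower Bound

**Lemma 6.** $V\le\kappa(r)k$.

*Proof.* If $s<2/r$, then $V\le sk\le\kappa(r)k$. So let $s\ge2/r$. By linear programming duality and $|R|=\sum_jm_jj$, there is a multiplier $y\ge0$ such that
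$$V=\sum_jm_jF(j),\qquad F(j)=\min_{0\le\theta\le1}\big(\psi_j(\theta)+y(\theta\nu(j)-j)\big).$$
Taking $\theta=0$ gives $F(j)\le s-yj$, and so $0\le V\le n(1-yr)$. Hence $y\le1/r\le s/2$.

Consider the affine function
$$\ell(x)=2y+2(1+y)(1-xy).$$
We claim that $F(j)\le\ell(x)$ for $x=j/s$. There are three cases.

1. $(1+y)x\le1$. Taking $\theta=1$ gives $F(j)\le2+2y\le\ell(x)$.

2. $(1+y)x>1$ and $xy\le1$. If $j\in A$, then $\theta=j/\nu(j)$ gives $F(j)\le s(\nu(j)-j)/\nu(j)\le2/x$. If $j\in D$, then $\theta=1$ gives $F(j)\le2\le2/x$. The claim follows from
$$\ell(x)-\frac2x=\frac2x\big((1+y)x-1\big)(1-xy)\ge0.$$

3. $xy>1$. Then $F(j)\le s(1-xy)\le2y(1-xy)$. Moreover, $\ell(x)-2y(1-xy)=2+2y(1-x)>0$.

The average of $j/s$ over the rooms of $\pi$ is $r$. Therefore
$$\frac Vk\le\ell(r)=2+(4-2r)y-2ry^2\le2+\frac{(4-2r)^2}{8r}=\kappa(r).\qquad ∎$$

**Theorem 7.** *In a staircase game with minority share $\rho$, every outcome has a challenger that all but at most $\kappa(\rho)k+s(s+1)$ agents strictly prefer. Consequently,*
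$$\mu(G)\ge n-2\kappa(\rho)k-2s(s+1).$$

*Proof.* Combine Lemmas 5 and 6 with $\kappa(r)\le\kappa(\rho)$. ∎

## 5 Arbitrary Preferences

The aim of this section is an upper bound that matches Theorem 7. Fix $\rho_0\in(0,\frac12]$ and consider any game with $\rho\ge\rho_0$. We seek an outcome $\pi$ such that
$$\operatorname{opp}(\sigma,\pi)\ge\kappa(\rho)k-O(k/s+s^2)\quad\text{for every }\sigma. \tag{2}$$
All constants in this section, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $\rho_0$. Every outcome satisfies (2) if $s$ is bounded or $k<s^2$. We therefore assume that $s$ is sufficiently large and that $k\ge s^2$.

Call an outcome *safe* if every challenger has at least $2\kappa(\rho_0)k$ non-winners. A safe outcome satisfies (2). Put
$$\delta=\rho_0/4,\qquad t_0=\lfloor\delta s\rfloor,\qquad T=s-t_0 .$$
Each colour has at least $4\delta n$ agents, and $1/(2\delta)\le c(T)\le2/\delta$.

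### 5.1 Proposal Procedure

We use a variant of deferred acceptance [5]. Each agent is given a *list* of some levels in $[1,s-1]$, ordered by its preferences, with ties broken in favour of lower levels. The procedure maintains a family $\mathcal M$ of disjoint rooms, and some blue agents carry a level as their *label*. Initially there are no rooms and no labels.

A blue agent *wants* $j$ if $j$ is on its list and either it is unlabelled or $j$ precedes its label. A level $j\in[1,s-1]$ is *open* if at least $s-j$ blue agents want it, and *closed* otherwise. Each red agent outside $\mathcal M$ *applies* to the first open level on its list, if there is one.

A *step* is possible if at least $j$ red agents apply to some level $j$. It has two parts.

1. Add to $\mathcal M$ a room consisting of $j$ of these applicants and $s-j$ blue agents who want $j$. These blue agents leave their old rooms and receive the label $j$.
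2. For each $i\ne j$, regroup the blue agents labelled $i$ into as many complete rooms of level $i$ as possible. Use red agents who were already at level $i$, and remove the unneeded red agents from $\mathcal M$.

The second part is possible because the number of agents labelled $i$ has not increased. Call a blue agent *irregular* if it wants a closed level, or if it is labelled but lies outside $\mathcal M$. All other blue agents are *regular*.

**Lemma 8.** *The procedure makes at most $ns$ steps, and at all times the following hold.*

1. *For a red agent in $\mathcal M$, no open level precedes its own level on its list.*
2. *Fewer than $s^2$ blue agents are irregular.*
3. *If at least $s^2$ red agents apply, then a step is possible.*

*Proof.* Every step improves a label, and no label gets worse. This bounds the number of steps and shows that a closed level never reopens. A red agent enters $\mathcal M$ at its first open level, which gives the first statement. Each level $j$ accounts for fewer than $2(s-j)$ irregular agents, which gives the second. The third is the pigeonhole principle. ∎

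### 5.2 Barrier Levels

The next lemma treats games in which many agents can give up several levels at no loss.

**Lemma 9.** *There is a constant $C_1$ with the following property. Let $1\le w\le u\le T$ and $Z=\{b\in B:f_u(b)\le u-w\}$. If $|Z|w\ge C_1n$, then a safe outcome can be found in polynomial time. The same holds with the colours exchanged.*

*Proof.* Choose $Z_1\subseteq Z$ of size $\lfloor\delta^2|Z|\rfloor$. Then $|Z_1|c(u-w)\le2\delta n\le|R|$. Choose $Z_2\subseteq B\setminus Z_1$ of size
$$\Big\lfloor\frac{|R|-|Z_1|c(u-w)}{c(T)}\Big\rfloor\le2\delta n .$$
There are enough red agents to seat $Z_1$ with targets $f_u$ and $Z_2$ with targets $f_T$.

Given a challenger, let $v$ count the agents of $Z_1\cup Z_2$ who were left over or do not win. By (1),
$$|R|\ge|Z_1|c(u)+|Z_2|c(T)-vc(T)\ge|R|+\frac{|Z_1|w}s-(v+1)c(T).$$
Hence $v\ge\delta^3C_1k/2-2$. At least $v-s^2\ge v-k$ agents do not win, so a sufficiently large $C_1$ makes the outcome safe. ∎

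A level is *good* for a blue agent if the agent strictly prefers it to every level in $[0,t_0]$. It is *good* for a red agent if the agent strictly prefers it to every level in $[T,s]$.

**Lemma 10.** *There is an integer constant $C_2$ such that, if some level is good for at least $C_2k$ agents of each colour, then a safe outcome can be found in polynomial time.*

*Proof.* Let $j^*$ be such a level, so that $t_0<j^*<T$. Let $Y$ be a set of $C_2k$ blue agents for whom $j^*$ is good. As $s$ is large, $|Y|\le\delta n$.

Each agent in $R\cup Y$ lists its good levels in $[t_0+1,T-1]$, and all other lists are empty. Run the procedure until no step is possible, and keep the rooms of $\mathcal M$. Then seat the remaining red agents, each with a favourite level in $[T,s]$ as its target. This needs at most $n/c(T)\le2\delta n$ blue agents, which we take from $B\setminus Y$.

If $j^*$ is closed, then every regular agent of $Y$ is in $\mathcal M$. If $j^*$ is open, then every red agent for whom it is good either is in $\mathcal M$ or applies. In both cases, Lemma 8 shows that $\mathcal M$ contains at least $C_2k-s^2$ agents. More than a fraction $\delta$ of each room of $\mathcal M$ is blue. So the set $Y'$ of regular blue agents in $\mathcal M$ has size at least $\delta C_2k-2s^2$.

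Suppose that $b\in Y'$ wins in a challenger's room of level $i$. Then $i$ is good for $b$, so $i>t_0$. If moreover $i<T$, then $b$ wants $i$, and $i$ is open.

Consider a red member of this room that was in $\mathcal M$, or that was seated and does not apply. If it won, then $i$ would be good for it. Then $i<T$, and $i$ would be an open level on its list. This contradicts Lemma 8(1) in the first case, and the fact that it does not apply in the second.

Thus at most $2s^2$ red winners share a room with a winner from $Y'$. Each such room has more than $\delta s$ red members, so these rooms contain at least $\delta$ red agents per winner from $Y'$. Counting also the non-winners in $Y'$, we obtain at least
$$\delta|Y'|-2s^2\ge(\delta^2C_2-4)k$$
non-winners. A sufficiently large $C_2$ makes the outcome safe. ∎

The hypotheses of Lemmas 9 and 10 can be tested in polynomial time. If one of them holds, we are done. *Through Lemma 14 we assume that neither holds, for any choice of parameters or colour.* Call a level a *barrier* if it is good for fewer than $C_2k$ blue agents.

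**Lemma 11.** *Let $w=\lceil C_1/\delta\rceil$. Any $w$ consecutive levels in $[t_0+1,T-1]$ include a barrier.*

*Proof.* Suppose that $[u,u+w-1]$ contains no barrier. Since the hypothesis of Lemma 10 fails, each of these levels is good for fewer than $C_2k$ red agents. So at least $|R|-wC_2k\ge\delta n$ red agents find none of them good. Each such agent has one of its favourite levels of $[u,s]$ in $[u+w,s]$. With the colours exchanged, this is the hypothesis of Lemma 9, a contradiction. ∎

### 5.3 Two-Level Outcome

We name the colours so that $|R|=\rho n$. Our outcome will concentrate its rooms near the levels $x_1s$ and $x_2s$, where
$$\frac1{x_1}=\frac1\rho+\frac12,\qquad\frac1{x_2}=\frac1\rho-\frac12 .$$
Note that $\frac45\rho\le x_1<\rho<x_2\le\frac23$. By Lemma 11, we can choose barriers $t_1,t_2$ such that $a_1=t_1+1$ and $a_2=t_2+1$ satisfy
$$x_1s\le a_1\le x_1s+O(1),\qquad x_2s-O(1)\le a_2\le x_2s .$$
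Write $h(j)=(s-j)/j$, and put $p=h(a_1)$, $q=h(a_2)$ and $d=p-q$. Then
$$p=\frac1\rho-\frac12-O(1/s),\qquad \frac12\le q=\frac1\rho-\frac32+O(1/s),\qquad 0<d\le1 .$$

Abbreviate $f=f_{t_1}$. Let $Y$ consist of the blue agents $b$ for whom neither $t_1$ nor $t_2$ is good and $f(b)\ge\frac23\rho s$. The hypothesis of Lemma 9 fails for $u=t_1$ and $w=t_1-\lfloor\frac23\rho s\rfloor=\Omega(s)$. Together with the barrier property, this gives
$$|B\setminus Y|=O(k).$$
An agent $b\in Y$ strictly prefers $f(b)$ to every lower level. Since $f(b)>t_0$, the level $f(b)$ is good for $b$. Hence $b$ strictly prefers $f(b)$ to both $t_1$ and $t_2$.

We run the procedure with the following lists. Red agents list all of $[1,t_2]$. An agent $b\in Y$ lists the levels $j\in[1,t_2]$ with $j\succsim_bf(b)$. All other lists are empty.

The *demand* $\Lambda$ is the sum over $b\in Y$ of $c(\text{label of }b)$, where we use $c(f(b))$ if $b$ is unlabelled. We stop as soon as $\Lambda\ge|R|-s^2$ or no step is possible. Initially $\Lambda\le|B|c(t_1)\le|R|$. A step at level $j$ raises $\Lambda$ by at most $(s-j)c(j)=j$. So $\Lambda\le|R|$ when we stop.

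We can therefore seat the unlabelled agents of $Y$ with targets $f$, using red agents outside $\mathcal M$. These rooms are of *kind 1*, and the rooms of $\mathcal M$ are of *kind 2*. Let $\pi$ be the resulting outcome. No target equals $t_1$ and no blue agent lists $t_2$. Hence a room of kind $\tau$ has level at most $a_\tau-2$.

The *tracked* agents are the regular blue agents in rooms of either kind and the red agents in rooms of kind 2. All but at most $2s^2$ agents of $Y$ are tracked. From now on, "open", "closed" and "wants" refer to the moment when the procedure stops.

**Lemma 12.** *If the procedure stops with $\Lambda<|R|-s^2$, then $\pi$ is safe.*

*Proof.* More than $s^2$ red agents are outside $\mathcal M$. If a level were open, all of them would apply and a step would be possible. So all levels are closed, and the tracked blue agents want nothing. They can therefore win only at levels at least $a_2$. By (1), at most $q|R|$ of them win. This leaves at least
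$$|Y|-2s^2-q|R|=\tfrac12\rho n-O(k)$$
non-winners, which suffices for large $s$. ∎

### 5.4 Upper Bound

It remains to treat the case $\Lambda\ge|R|-s^2$, which we assume in the next two lemmas. Each agent contributes at most $c(t_2)\le2$ to $\Lambda$. Hence the rooms of the two kinds contain all but $O(s^2)$ red agents and all but $O(k)$ blue agents.

The *surplus* of a room of kind $\tau$ and level $i$ is
$$s-i-h(a_\tau)i=\frac{s(a_\tau-i)}{a_\tau}\ge\frac{2s}{a_\tau}. \tag{3}$$
Let $S$ be the total surplus.

Fix a challenger $\sigma$. Table 3 gives each tracked agent a weight and a score. A winner scores its weight, and a loser scores zero. Every score lies between zero and the weight.

| Tracked agent, at level $i$ in $\pi$ | Weight | Score if tied |
|---|---|---|
| blue, kind 1 | $1$ | $1/2$ |
| blue, kind 2 | $1$ | $\min\{1/2,\ q/h(i)\}$ |
| red | $d$ | $\max\{0,\ p-h(i)\}$ |

*Table 3: Weights and scores.*

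If its blue members are all regular, a room of either kind and of level $i$ has total weight $pi$ plus its surplus. Therefore
$$\text{total weight}\ \ge\ p|R|+S-O(s^2). \tag{4}$$

**Lemma 13.** *The total score is at most $p|R|$.*

*Proof.* We show that a room of $\sigma$ with level $j$ has score at most $pj$. Its red members score at most $dj\le pj$. So we may assume that it contains a tracked blue agent $b$ who does not lose.

Then $j\succsim_bf(b)$, so $j\ge f(b)\ge\frac23\rho s$. This gives $h(j)\le\frac3{2\rho}-1\le2p$.

The blue members of the room score at most $pj$. Indeed, if $j\ge a_1$, then there are only $s-j\le pj$ of them. If $j<a_1$, then no tracked blue member wins, and they score at most $(s-j)/2\le pj$.

We now distinguish three cases.

1. $j\ge a_2$. The score is at most $(s-j)+dj\le qj+dj=pj$.

2. $j\le t_2$ and $j$ is closed. A tracked blue member who does not lose has $j$ on its list. Being regular, it does not want $j$. So it is labelled with a level $i$ that equals or precedes $j$. It is therefore tied, and $i\le j$ by the tie-breaking rule. Its score is at most $q/h(j)$. The room scores at most $(s-j)q/h(j)+dj=pj$.

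3. $j\le t_2$ and $j$ is open. By Lemma 8(1) and the tie-breaking rule, a tracked red member who does not lose is tied and has level $i\le j$ in $\pi$. So the red members score at most
$$j\max\{0,p-h(j)\}=\max\{0,\ pj-(s-j)\}.$$
The blue members score at most $\min\{pj,s-j\}$. The two bounds sum to $pj$. ∎

**Lemma 14.** *The outcome $\pi$ satisfies (2).*

*Proof.* The *deficit* of a tracked agent is its weight minus its score. By (4) and Lemma 13, the total deficit is at least $S-O(s^2)$. Winners have deficit zero, and all other agents have deficit at most one. So every challenger has at least $S-O(s^2)$ non-winners. Either $\pi$ is safe or $S=O(k)$, and we may assume the latter.

To bound the opposition, we must count tied agents with weight one half. A tied blue agent of kind 1 has deficit $\frac12$. In a room of kind 2 and level $i$, a tied blue agent exceeds the deficit $\frac12$ by at most $\max\{0,\frac12-q/h(i)\}$. A tied red agent in that room has deficit $\min\{d,h(i)-q\}\le\min\{1,h(i)-q\}$.

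Let $g=i(h(i)-q)$ be the surplus of this room. The total excess over $\frac12$ among its tied members is at most $E_B+E_R$, where
$$E_B=\max\Big\{0,\frac{s-i}2-qi\Big\},\qquad E_R=\max\Big\{0,\min\{i,g\}-\frac i2\Big\}\le\frac{\min\{i,g\}}2 .$$
We claim that $g-E_B-E_R\ge2s/a_2$. The right side is $O(1)$, so a lower bound of $\Omega(s)$ is also sufficient.

1. $E_B=E_R=0$. The claim is (3).

2. $E_B=0<E_R$. Then $i\ge s/(2q+1)$, and $g-E_R\ge i/2=\Omega(s)$.

3. $E_B>0$. Then $g-E_B=(s-i)/2$. Using $q\ge\frac12$, we get
$$g-E_B-E_R\ge\tfrac12\max\{s-2i,\ qi\}\ge s/10 .$$

Let $k_\tau$ be the number of rooms of kind $\tau$. Subtracting the excesses from the total deficit gives
$$\operatorname{opp}(\sigma,\pi)\ge\frac{2sk_1}{a_1}+\frac{2sk_2}{a_2}-O(s^2)\ge2\Big(\frac{k_1}{x_1}+\frac{k_2}{x_2}\Big)-O(k/s+s^2). \tag{5}$$

Only $O(k)$ agents lie outside the rooms of the two kinds, so $k_1+k_2=k-O(k/s)$. By (3), the sum of $a_\tau-i$ over these rooms lies between $0$ and $S=O(k)$. Hence $k_1a_1+k_2a_2=|R|+O(k)$, and so $k_1x_1+k_2x_2=\rho k+O(k/s)$. It follows that
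$$\begin{aligned}\frac{k_1}{x_1}+\frac{k_2}{x_2}&=(k_1+k_2)\Big(\frac1{x_1}+\frac1{x_2}\Big)-\frac{k_1x_1+k_2x_2}{x_1x_2}\\&=\frac{2k}\rho-\rho k\Big(\frac1{\rho^2}-\frac14\Big)+O(k/s)=\frac{\kappa(\rho)}2k+O(k/s).\end{aligned}$$
Substituting this into (5) proves (2). ∎

**Theorem 15.** *For every $\rho_0\in(0,\frac12]$ there are a constant $C$ and a polynomial-time algorithm with the following property. Given any roommate diversity game with minority share $\rho\ge\rho_0$, the algorithm returns an outcome $\pi$ with*
$$\mu(\pi)\le n-2\kappa(\rho)k+C(k/s+s^2).$$
*Moreover, no challenger to $\pi$ has more than $n-\kappa(\rho)k+C(k/s+s^2)$ winners.*

*Proof.* If $s$ is below the constant required above, or if $k<s^2$, return any outcome. If the hypothesis of Lemma 9 or Lemma 10 holds, return the safe outcome that it provides. Otherwise return the outcome of Section 5.3, which satisfies (2) by Lemmas 12 and 14. Both bounds follow from (2), since $\phi=n-2\operatorname{opp}$ and $W\le n-\operatorname{opp}$. ∎

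**Corollary 16.** *Every roommate diversity game satisfies $\mu(G)\le n-\frac{17}2k+O(k/s+s^2)$, with an absolute implied constant. Furthermore,*
$$1-\frac{17}{2s}\ \le\ \alpha(s)\ \le\ 1-\frac{17}{2s}+O\Big(\frac1{s^2}\Big).$$

*Proof.* For the upper bounds we may assume that $s$ is large. If $\rho\ge\frac1{10}$, apply Theorem 15 and $\kappa(\rho)\ge\frac{17}4$. If $\rho<\frac1{10}$, Lemma 2 gives an outcome against which every challenger has at least $n/(s/10+11)-s^2\ge9k-s^2$ non-winners. The lower bound on $\alpha(s)$ follows from Theorem 7 with $k$ even and $\rho=\frac12$. ∎

## 6 Single-Peaked Preferences

The staircase preferences oscillate between consecutive levels. Here we show that single-peaked preferences lead to a different order of magnitude. Define $\alpha_{\mathrm{sp}}(s)$ in the same way as $\alpha(s)$, with the maximum restricted to single-peaked games.

**Theorem 17.** *As $s\to\infty$, we have $\alpha_{\mathrm{sp}}(s)=1-\Theta(1/\sqrt s)$.*

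*Proof.* For the lower bound, let every agent strictly prefer higher levels, and let $|R|=\lambda k$ with $\lambda=\lfloor\sqrt s\rfloor$. In any outcome, the $\lceil k/\lambda\rceil$ rooms of highest level contain at least $k$ red agents. In each other room that has a blue member, exchange one blue member for one of these red agents. Everybody who stays in such a room wins. So the number of non-winners is at most
$$s\lceil k/\lambda\rceil+|R|+k=O(n/\sqrt s+s).$$

For the upper bound, let $|R|\le|B|$ and $\lambda=|R|/k$. We find an outcome against which every challenger has $\Omega(n/\sqrt s)-O(s^2)$ non-winners. Lemma 2 provides one if $\lambda\le\sqrt s$. Otherwise $|R|>n/\sqrt s$, and there are three cases.

1. At least $|R|/100$ blue agents have their peak at most $3s/4$. Seat $\lceil|R|/100\rceil$ of them at their peaks, using at most three red agents for each. No seated blue agent can win.

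2. At least half of the red agents have their peak at least $\sqrt s/2$. Seat $\lfloor n/(4\sqrt s)\rfloor$ of them at their peaks, using at most $2\sqrt s$ blue agents for each. No seated red agent can win.

3. Neither of these holds. Put $t=\lfloor\lambda\rfloor$ and take an outcome in which all levels are $t$ or $t+1$. A blue agent with peak above $3s/4$ can win only above level $t$. A red agent with peak below $\sqrt s/2$ cannot win above level $t$.

   Suppose that a challenger has at most $|R|/100$ blue non-winners. Then it places at least $0.98|B|$ blue agents above level $t$. As $c(t+1)\ge|R|/|B|$, their rooms contain at least $0.98|R|$ red agents. At least $0.48|R|$ of these do not win. ∎

## 7 Conclusion

The existence theorem of Ge and Itoh for rooms of size two does not extend to any larger room size, even if a margin of $o(n)$ is tolerated. For large rooms and many more than $s^2$ of them, two preference orders suffice to make every outcome lose almost unanimously. In this regime the opposition that can always be secured is asymptotically $17/4$ agents per room, and $2/\rho+\rho/2$ per room for a fixed minority share $\rho$.

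Our bounds do not determine $\alpha(s)$ exactly for any fixed $s\ge3$, and $\alpha(3)$ is the natural first case. The sharp constant for single-peaked preferences is also open. Finally, Observation 1 shows that the constant $17/2$ fails for two rooms, and it would be interesting to know how many rooms are needed for it to hold.
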